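\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Match}{Match}
\DeclareMathOperator{\Tr}{Tr}

\title{What Incoherence Determines:\\ Rank Thresholds for Tensor Decompositions of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for every order $p\ge3$ and up to constant factors, how many incoherent
rank-$1$ terms a tensor can identify. Consider decompositions with $k$ terms of comparable
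weights and coherence $\rho$ in each mode. If $k\le c\rho^{-(p-1)}$, a tensor has at most
one such decomposition, and the decomposition is a Lipschitz function of the tensor with a
constant independent of $k$ and of the dimension. What happens next depends on the parity
of $p$. For even $p$, a constant factor more terms already allows two nearly orthogonal
decompositions of the same tensor. For odd $p$, exact uniqueness fails at that point, but
approximate uniqueness survives until $k\asymp\rho^{-(p-1/2)}$ and no further. All
counterexamples are explicit and symmetric. At coherence $\Theta(d^{-1/2})$ in dimension
$d$, identifiability thus ends at $d^{p/2-1/2}$ terms for even $p$ and at $d^{p/2-1/4}$
terms for odd $p$. For third order tensors whose factor matrices have norm
$O(\sqrt{k/d})$, we also show that the ambiguity in the intermediate range is
$\Theta(k/d^{3/2})$. The residual error of the alternating rank-$1$ updates of Anandkumar,
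Ge and Janzamin is therefore minimax optimal on this class.
\end{abstract}

\paragraph{Keywords:} Tensor decomposition, incoherence, identifiability, overcomplete
representation, Reed--Solomon codes.

\section{Introduction}

A tensor method for learning a latent variable model can succeed only if the tensor
determines its components. For generic components, this is a well studied question of
algebraic geometry. Algorithmic guarantees, however, are often stated under a metric
hypothesis: the components should be \emph{incoherent}, meaning that their pairwise inner
products are small.

\citet{AGJ}, henceforth AGJ, analyze alternating rank-$1$ updates in this setting. They
prove local convergence, up to a residual error, for $p$-th order tensors with
$k=o(d^{p/2})$ components in dimension $d$. For $p=3$ they remove the residual by a second
iteration, and they observe that the result gives local identifiability. Incoherence is
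their central hypothesis, but it comes with several further norm bounds that hold for
random components. For $p=3$ they derive some of these bounds from incoherence and a
spectral norm bound when $k\le d^{1.25-\epsilon}$.

This raises two questions that do not depend on any algorithm. In how much of the range
$k=o(d^{p/2})$ does incoherence itself determine the components? And when only incoherence
and the spectral norm bound are known, is the residual error a weakness of the rank-$1$
updates, or is the information missing from the tensor? We answer the first question for
every $p$ and the second for $p=3$.

\subsection{Summary of results}

Let $\rho$ be the coherence, and suppose that the weights have bounded ratio. Our main
results, Theorems~\ref{thm:unique} and~\ref{thm:examples}, locate two thresholds up to
constant factors.
\begin{itemize}
\item \emph{Exact identifiability} holds up to $k\asymp\rho^{-(p-1)}$. Below this
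threshold, the distance between any two incoherent decompositions is at most a constant
times the Frobenius distance between their tensors. The decompositions are not assumed to
be close, symmetric or generic.
\item \emph{Approximate identifiability}, meaning that all but $o(k)$ terms are determined
up to error $o(1)$, holds up to $k\asymp\rho^{-(p-1)}$ for even $p$ and up to
$k\asymp\rho^{-(p-1/2)}$ for odd $p$. At this threshold there is a tensor with two
decompositions in which every component of one has correlation $O(\sqrt\rho)$ with every
component of the other.
\end{itemize}
The examples are tight frames of coherence $O(d^{-1/2})$, and their moments agree at all
orders up to $p$. Hence neither threshold moves if one adds a spectral norm bound, assumes
symmetry, or observes the lower moments. For $\rho\asymp d^{-1/2}$ the thresholds are as
follows.

\begin{center}
\begin{tabular}{l|ccccc}
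order $p$ & $3$ & $4$ & $5$ & $6$ & $7$\\ \hline
exact identifiability & $d$ & $d^{3/2}$ & $d^{2}$ & $d^{5/2}$ & $d^{3}$\\
approximate identifiability & $d^{5/4}$ & $d^{3/2}$ & $d^{9/4}$ & $d^{5/2}$ & $d^{13/4}$\\
range of AGJ (random components) & $d^{3/2}$ & $d^{2}$ & $d^{5/2}$ & $d^{3}$ & $d^{7/2}$
\end{tabular}
\end{center}

For $p=3$ we obtain column-wise results with sharp constants
(Theorems~\ref{thm:three} and~\ref{thm:three-lower}). Let $s$ bound the squared spectral
norms of the factor matrices, so that $s=k/d$ for tight frames. Take equal weights, fix
$\eta\in(0,1)$, and let $\rho\to0$. The largest distance from a component of one
decomposition to the nearest component of another decomposition of the same tensor is
\begin{equation}\label{eq:phases}
\begin{cases}
0, & s\le 2-\eta,\\
\Theta(s\rho), & 2\le s\le(1-\eta)\rho^{-1/2},\\
1-o(1), & s\ge(1+\eta)\rho^{-1/2}.
\end{cases}
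\end{equation}
The lower bounds hold in dimension $O(\rho^{-2})$. In the middle range, the rank-$1$
updates reach error $O(s\rho)$ from an initialization of constant accuracy, so no further
processing can improve their worst-case error by more than a constant factor.

\paragraph{Overview of techniques:}
For uniqueness, we match the terms that are close and expand the squared norm of the
difference of the two tensors. The difficulty is that incoherence does not bound the inner
products \emph{between} the two decompositions. We control their even moments by positive
semidefiniteness. The gap between $p$ and the largest even integer below $p$ is the source
of the parity effect.

For the examples, we encode polynomials over a finite field as unit vectors and apply the
Paley matrix to each coordinate block. This reflection moves every vector far away. It
preserves the main part of the $p$-th moment tensor, because the nonzero entries of each
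weight-$p$ word in the dual code multiply to a square.

\subsection{Related work}

Kruskal's theorem \citep{Kruskal} is the classical criterion for uniqueness, and
\citet{BCV} prove a robust version. \citet{LimComon} bound Kruskal ranks by coherence and
obtain uniqueness at order three for $k+1\le3/(2\rho)$. After merging modes, the same
argument reaches $k\asymp\rho^{-\lfloor(p-1)/2\rfloor}$.

The strongest consequence of earlier work that we know comes from the theorem of
\citet{LP}, made algorithmic by \citet{Sivan}. It gives uniqueness if every subfamily of
$n\ge2$ terms satisfies $2n\le1+\sum_r(d_r-1)$, where $d_r$ is the dimension spanned by
the subfamily in mode $r$. Since $d_r\ge n/(1+n\rho^2)$, this yields $k\le c\rho^{-2}$ for
$p=3$, and $k\le c\rho^{-2p/3}$ when the modes can be merged into three equal groups. Our
exponent $p-1$ agrees with this at $p=3$, is larger for all $p\ge4$, and is optimal. These
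algebraic criteria exclude every competing decomposition with at most $k$ terms, whereas
we compare incoherent decompositions with each other.

The closest analytic results are those of AGJ and of \citet{LPST}. The latter show that
nuclear norm minimization recovers a third order decomposition for
$k\le d^{17/16}/\operatorname{polylog}d$. They assume incoherence, a spectral norm bound
and near-isometry of the Khatri--Rao products. Theorem~\ref{thm:three-lower} shows that
the last hypothesis cannot simply be dropped. The exponent $5/4$ occurs as a sufficient
condition for a norm bound in Lemma~4 of AGJ.

Random and generic components behave much better than worst-case incoherent ones. Generic
third order tensors are identifiable up to rank of order $d^2$ \citep{CO}. Random ones can
be decomposed in polynomial time up to nearly $d^{3/2}$ \citep{MSS}, and beyond that in
subexponential time \citep{JMX}.

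Several ingredients of our proofs are known. The vectors in Section~\ref{sec:poly} are
centered versions of the Reed--Solomon matrices of \citet{KS} and \citet{DeVore}. The
reflection is the conference matrix of \citet{Paley}, and the vectors in
Section~\ref{sec:gold} come from the sequences of \citet{Gold}. \citet{BCV} remark that two
orthonormal bases create a linear dependence in a Khatri--Rao square;
Constructions~\ref{con:near} and~\ref{con:residual} build on dependences of this kind.
Inequality~\eqref{eq:psd} is a form of the argument of \citet{Welch}, and the
Cauchy--Schwarz step in Lemma~\ref{lem:slice} is that of \citet{GeMa}.

\subsection{Notations and tensor preliminaries}

For matrices and tensors, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the
Frobenius norm. We treat tensors as multilinear forms, so for $p=3$, $T(u,v,I)$ is a vector
and $T(u,I,I)$ is a matrix. For nonzero vectors, $\dist(u,v)$ is the sine of the angle
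between them. It is a metric on lines.

A \emph{decomposition} $\Dc$ of a tensor $T$ of order $p$ is an expression
\[
T=\sum_i w_iX_i,\qquad X_i=u_i^1\otimes\dots\otimes u_i^p,\qquad w_i>0,\quad\|u_i^r\|=1.
\]
As in AGJ, the number of terms need not be minimal. The decomposition is
\emph{$\rho$-incoherent} if $|\ip{u_i^r,u_j^r}|\le\rho$ for all $r$ and all $i\ne j$.
Throughout, $0<\rho<1$.

The \emph{$\ell$-th moment} of a finite family $\Fc$ of unit vectors is
$\sum_{a\in\Fc}a^{\otimes\ell}$. Thus $\Fc$ gives a symmetric decomposition of its $p$-th
moment with unit weights. A family of $k$ unit vectors in $\R^d$ is a \emph{tight frame} if
its second moment is $(k/d)I$.

\section{Tensors with Two Incoherent Decompositions}\label{sec:constructions}

This section describes the examples. Their properties are stated in
Section~\ref{sec:analysis}.

\subsection{Polynomial frames and the Paley reflection}\label{sec:poly}

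Let $q>p$ be an odd prime power, $Q=q^2$ and $K=\F_Q$. Let $\chi$ be the quadratic
character of $K$, with $\chi(0)=0$. Every element of the subfield $\F_q$, including $-1$,
is a square in $K$.

Let $V$ be the space of real functions on $K$ with sum zero. Define unit vectors
$\sigma_y\in V$ and an operator $H$ on $V$ by
\[
\sigma_y=\sqrt{\frac{Q}{Q-1}}\Bigl(\mathbf 1_y-\frac1Q\Bigr),\quad y\in K,
\qquad\quad (Hh)(x)=\frac1q\sum_{y\in K}\chi(x-y)h(y).
\]
The operator $H$ is a symmetric orthogonal involution (Lemma~\ref{lem:paley}). We work in
$V^K$, which has dimension $d=q^4-q^2$, and let $H$ act on each of its $Q$ blocks. A
function $g:K\to K$ is encoded by the unit vector
\[
a_g=q^{-1}\bigl(\sigma_{g(t)}\bigr)_{t\in K}\in V^K .
\]
Let $\Pc_0$ be the set of polynomials over $K$ of degree at most $p-2$, and put
\[
(\Pc,f)=\begin{cases}
(\Pc_0,\ t^{p-1}), & p\text{ even},\\
(\Pc_0+\F_q\,t^{p-1},\ t^{p}), & p\text{ odd}.
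\end{cases}
\]

\begin{construction}[Distant decompositions]\label{con:far}
Take $\Fc=\{a_P\}_{P\in\Pc}\cup\{Ha_{P+f}\}_{P\in\Pc}$ and $\Fc'=H\Fc$.
\end{construction}

\paragraph{Intuition:}
The $p$-th moment of $\{a_P\}$ has a block for each tuple $(t_1,\dots,t_p)\in K^p$. Blocks
with distinct $t_r$ are fixed by $H$, for the arithmetic reason given in the introduction.
The other blocks are changed by $H$, but they are the same for every translate of $\Pc$.
The reflected translate in $\Fc$ therefore cancels the change.

\begin{construction}[Nearby decompositions]\label{con:near}
Let $g=t^{p-1}$ and $\tau=(d+1)^{-1/2}$. In $V^K\oplus\R$, take
\[
\Fc^\pm=\bigl\{(\sqrt{1-\tau^2}\,a_P,\ \pm\tau)\bigr\}_{P\in\Pc_0}\cup
\bigl\{(\sqrt{1-\tau^2}\,a_{P+g},\ \mp\tau)\bigr\}_{P\in\Pc_0}.
\]
\end{construction}

For $p=3$, a smaller family can replace the translate in Construction~\ref{con:far}. This
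gives the sharp constant in~\eqref{eq:phases}.

\begin{construction}[Distant decompositions at order three]\label{con:sharp}
Let $p=3$, and let $e_{t,y}\in V^K$ equal $\sigma_y$ in block $t$ and zero elsewhere. Take
$\Fc=\{a_P\}_{P\in\Pc}\cup\{He_{t,y}\}_{t,y\in K}$ and $\Fc'=H\Fc$.
\end{construction}

\subsection{Frames with the largest residual error}\label{sec:gold}

For a power of two $N$ and $g=(g_1,g_2)\in\F_N^2$, define the unit vector
\[
\phi^N_g(x)=N^{-1/2}(-1)^{\Tr(g_1x^3+g_2x)},\qquad x\in\F_N,
\]
where $\Tr$ is the trace to $\F_2$. Given $2\le s\le\rho^{-1/2}$, let $m$ be the largest
power of two with $m\le s$. Let $D$ be the smallest power of two with $D\ge25\rho^{-2}$,
and put $n=D/m$. Since $m^4\le D$, there is an injection $\iota:\F_m^2\to\F_n$.

The set $\Sigma=\{(x^3+y^3,x+y):x,y\in\F_m\}$ contains $0$ and has at most
$1+\binom m2\le m^2/2$ elements. By averaging, some $\F_2$-linear functional equals $1$ on
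at least half of $\F_m^2\setminus\Sigma$. Choose $m^2/4$ such points to form a set $Z$.
No three elements of $Z$, with repetition allowed, sum to zero. Define the unit vectors
$z_g=\frac2m\bigl((-1)^{\Tr(g_1\zeta_1+g_2\zeta_2)}\bigr)_{\zeta\in Z}$.

\begin{construction}[Residual error]\label{con:residual}
With $\tau=m/(2\sqrt D)$, let $\Fc^\pm$ consist of the vectors
\[
c^\pm_{g,j}=\Bigl(\sqrt{1-\tau^2}\;\phi^m_g\otimes\phi^n_{(\iota(g),j)},\ \pm\tau z_g\Bigr),
\qquad g\in\F_m^2,\ j\in\F_n .
\]
\end{construction}

\section{Analysis}\label{sec:analysis}

We compare decompositions through their rank-$1$ terms, which removes the ambiguities of
order and sign.

\begin{definition}
For decompositions $\Dc=(w_iX_i)$ and $\Dc'=(w'_jY_j)$, let $\Match(\Dc,\Dc')^2$ be the
minimum, over partial matchings of their terms, of
\[
\sum_{(i,j)\text{ matched}}\|w_iX_i-w_j'Y_j\|_F^2
+\sum_{i\text{ unmatched}}w_i^2+\sum_{j\text{ unmatched}}w_j'^2 .
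\]
\end{definition}

\subsection{Identifiability at every order}

\paragraph{Conditions for Theorem~\ref{thm:unique}:}
\begin{itemize}
\item $\Dc$ and $\Dc'$ are decompositions of tensors $T$ and $T'$ of order $p\ge3$, in any
dimension.
\item Each is $\rho$-incoherent and has at most $k$ terms.
\item All weights lie in $[1,\gamma]$.
\end{itemize}

\begin{theorem}[Identifiability from incoherence]\label{thm:unique}
There are constants $c,C>0$, depending only on $p$ and $\gamma$, such that the following
hold under the conditions above whenever $\rho\le c$.
\begin{enumerate}
\item[(a)] If $k\rho^{p-1}\le c$, then $\Match(\Dc,\Dc')\le C\|T-T'\|_F$.
\item[(b)] If $p$ is odd, then
$\Match(\Dc,\Dc')\le C\|T-T'\|_F+C\sqrt k\cdot k\rho^{p-1/2}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:unique}.

When $T=T'$, part (a) gives exact uniqueness. Part (b) gives $\Match^2=o(k)$ when
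$k=o(\rho^{-(p-1/2)})$. The theorem also covers noise. If $\Dc'$ fits an observation
$T+\Psi$ at least as well as $\Dc$ does in Frobenius norm, then
$\|T-T'\|_F\le2\|\Psi\|_F$.

\begin{theorem}[Both thresholds are attained]\label{thm:examples}
Let $p\ge3$, let $q>p$ be an odd prime power, and put $d=q^4-q^2$ and
$\rho=(p-1)/(q^2-1)$.
\begin{enumerate}
\item[(a)] Construction~\ref{con:far} gives two $\rho$-incoherent tight frames in $\R^d$
with equal moments of orders $1,\dots,p$. Each has $2q^{2p-2}$ vectors if $p$ is even and
$2q^{2p-1}$ vectors if $p$ is odd. Moreover, $|\ip{a,a'}|\le q/(q^2-1)$ for all $a\in\Fc$
and $a'\in\Fc'$.
\item[(b)] Construction~\ref{con:near} gives two $\rho$-incoherent tight frames in
$\R^{d+1}$ with equal moments of orders $1,\dots,p$. Each has $2q^{2p-2}$ vectors, and they
have no line in common.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:examples}.

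For any prescribed small coherence $\rho$, we may take $q$ to be a power of $3$ of order
$\rho^{-1/2}$. The sizes in Theorem~\ref{thm:examples} then match the thresholds of
Theorem~\ref{thm:unique} up to constants.

\subsection{Sharp constants and the residual error at order three}

We now write $T=\sum_iw_i\,a_i\otimes b_i\otimes c_i$, with factor matrices $A,B,C$, and
use primes for a second decomposition.

\paragraph{Conditions for Theorem~\ref{thm:three}:}
\begin{itemize}
\item Each decomposition is $\rho$-incoherent and has weights in $[1,\gamma]$.
\item Each factor matrix has squared spectral norm at most $s$.
\end{itemize}
We call such a decomposition \emph{$(\rho,s,\gamma)$-admissible}, and put
$\epsilon=\gamma s\rho$. Assumptions (A2) and (A3) of AGJ are the case $\rho=\alpha/\sqrt d$
and $s=(1+\alpha_0\sqrt{k/d})^2$. For $k\ge d$, this gives
$s\rho=\Theta(\alpha k/d^{3/2})$.

\begin{theorem}[Column-wise identifiability]\label{thm:three}
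Let $0<\eta<1$, and suppose that $\gamma s\sqrt\rho\le1-\eta$ and
$\sqrt\rho\le\eta/(8\gamma)$. Then any two admissible decompositions of the same tensor
have the same number of terms, and after reordering,
\[
\max\{\dist(a_i,a_i'),\dist(b_i,b_i'),\dist(c_i,c_i')\}\le3\epsilon,
\qquad|w_i-w_i'|\le4\epsilon\qquad\text{for all }i.
\]
If also $s<2-60\gamma\rho$, then they have the same rank-$1$ terms.
\end{theorem}

\begin{theorem}[Matching lower bounds]\label{thm:three-lower}\mbox{}
\begin{enumerate}
\item[(a)] Let $2\le s\le\rho^{-1/2}$. Construction~\ref{con:residual} gives two symmetric
$(\rho,s,1)$-admissible decompositions of one tensor, in dimension $d\le51\rho^{-2}$ and
with $\Theta(sd)$ terms. Every component of one is at distance at least $s\rho/15$ from
every component of the other.
\item[(b)] Construction~\ref{con:sharp} gives two tight frames of $k=q^5+q^4$ vectors in
dimension $d=q^4-q^2$, with coherence $\rho=1/(q^2-1)$ and equal third moments. All inner
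products between the two frames are at most $q/(q^2-1)$ in absolute value. As
$q\to\infty$, we have $\rho\sim d^{-1/2}$, $k\sim d^{5/4}$ and $(k/d)\sqrt\rho\to1$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:three} and~\ref{app:examples}, respectively. Since
the ratio of consecutive primes tends to $1$, the two theorems imply~\eqref{eq:phases}.

The rank-$1$ update of AGJ replaces $(\hat a,\hat b,\hat c)$ by the normalizations of
$T(I,\hat b,\hat c)$, $T(\hat a,I,\hat c)$ and $T(\hat a,\hat b,I)$. Their contraction
argument takes the following form under admissibility alone.

\begin{lemma}[Rank-$1$ updates]\label{lem:power}
Consider an admissible decomposition with $\gamma s\sqrt\rho\le2$ and
$6\epsilon\le r_0:=1/(12\gamma)$. If the initial vectors are within distance $r_0$ of
$a_i,b_i,c_i$, then after $t$ updates they are within distance $6\epsilon+2^{-t}r_0$.
\end{lemma}

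In Theorem~\ref{thm:three-lower}(a) with $\rho$ small, the same initial vectors serve for
both decompositions. An algorithm given the tensor and these vectors must err by at least
$s\rho/30$ on one of the two. Hence, for bounded $\gamma$, the residual in
Lemma~\ref{lem:power} is optimal up to a constant factor. In
Theorem~\ref{thm:three-lower}(b) with $q$ large, the lemma applies to both frames, so all
$2k$ vectors attract the iteration. These facts are consistent with the theorems of AGJ,
whose residual removal also assumes a bound on Khatri--Rao products. They show that some
such additional hypothesis is necessary once $s\ge2$.

\paragraph{What is not settled:}
For $p\ge4$ we determine the thresholds only up to constants. The size of the ambiguity
between the two thresholds is determined only in the setting of this subsection. We do not
claim that the examples have minimal CP rank, and Theorem~\ref{thm:unique} does not provide
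an efficient algorithm.

\subsection{Proof outline}

To prove Theorem~\ref{thm:unique}, we write $T-T'=\sum_iD_i$, where each $D_i$ is either
the difference of two close terms or a single unmatched term. We then show that the cross
terms $\ip{D_i,D_j}$ cannot cancel $\sum_i\|D_i\|_F^2$.

Inner products between the two decompositions fall into three ranges. Those of order
$\rho$ are handled by telescoping. Those well above $\sqrt\rho$ times the error of the
terms involved obey an approximate Bessel inequality, as they would for orthogonal
tensors. The ones in between are controlled by an even moment of order $p-1$ or $p-2$.

Theorem~\ref{thm:three} uses a feature of order three: the slice of $T$ along a component
is nearly of rank one. Comparing slices along components of the two decompositions turns a
constant correlation into distance $O(\epsilon)$.

\appendix

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

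In this appendix, $\lesssim$ hides constants that depend only on $p$ and $\gamma$. Fix
\[
\kappa=\frac1{512p\gamma^2},\qquad L=\frac{\sqrt{12}}\kappa,
\]
and assume $\rho\le1/4$. Write $X_i=\bigotimes_ru_i^r$ and $Y_j=\bigotimes_rv_j^r$.

\paragraph{The matching.}
Call $X_i$ and $Y_j$ \emph{close} if $\ip{X_i,Y_j}\ge1-\kappa^2/2$. In that case, after
changing the signs of an even number of the $v_j^r$, every $\ip{u_i^r,v_j^r}$ is at least
$\ip{X_i,Y_j}$. Thus
\begin{equation}\label{eq:close}
\|u_i^r-v_j^r\|^2\le2(1-\ip{X_i,Y_j})\le\kappa^2 .
\end{equation}
Two terms close to the same term would have first factors with correlation at least
$1-2\kappa^2>\rho$. So the close pairs form a partial matching.

Relabel the terms by an index set $M\sqcup N\sqcup N'$ of size at most $2k$. Here $M$
indexes the close pairs, and $N$ and $N'$ index the remaining terms of $\Dc$ and $\Dc'$.
For $i\in N$ set $w_i'=0$ and $v_i^r=0$. For $i\in N'$ set $w_i=0$ and $u_i^r=0$. Define
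\[
D_i=w_iX_i-w_i'Y_i,\qquad\varepsilon_i=\|D_i\|_F,\qquad
\delta_i^r=u_i^r-v_i^r,\qquad e_i=\max_r\|\delta_i^r\| .
\]
Then $e_i\le\kappa$ on $M$, and $e_i=1$ elsewhere. For $i\in M$ we have
$\varepsilon_i^2=(w_i-w_i')^2+2w_iw_i'(1-\ip{X_i,Y_i})$. Together with~\eqref{eq:close},
this shows that
\[
e_i\le\varepsilon_i,\qquad|w_i-w_i'|\le\varepsilon_i ,
\]
and these bounds are immediate outside $M$. Let $E_M^2$ and $E_N^2$ be the sums of
$\varepsilon_i^2$ over $M$ and over $N\cup N'$, and let $E^2=E_M^2+E_N^2$. Then
$\Match(\Dc,\Dc')\le E$ and
\begin{equation}\label{eq:expand}
\|T-T'\|_F^2=E^2+\sum_{i\ne j}\ip{D_i,D_j}.
\end{equation}

\paragraph{Three ranges of inner products.}
An \emph{entry} is a triple $(r,i,j)$ with $i\ne j$, and its value is
$x_{ij}^r=\ip{u_i^r,v_j^r}$. We call the entry
\begin{itemize}
\item \emph{small} if $|x_{ij}^r|\le2\rho$;
\item \emph{light} if $2\rho<|x_{ij}^r|\le L\sqrt\rho\,\min(e_i,e_j)$;
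\item \emph{heavy} otherwise.
\end{itemize}
A pair $\{i,j\}$ has $2p$ entries, and it is \emph{flat} if all of them are small. Let $F$
be the sum of $|\ip{D_i,D_j}|$ over ordered flat pairs. Let $\Lambda$ be the sum of
$|x_{ij}^r|^p$ over light entries. Put $\theta=k\rho^{p-1/2}$.

\begin{lemma}[Flat pairs]\label{lem:flat}
$F\lesssim(\rho+k\rho^{p-1})E^2$, and also $F\lesssim k^2\rho^p$.
\end{lemma}

\begin{lemma}[Light entries]\label{lem:light}
$\Lambda\lesssim(\sqrt\rho+k\rho^{p-1})E^2$. If $p$ is odd, then also
$\Lambda\lesssim\sqrt\rho\,E^2+\theta\sqrt k\,E$.
\end{lemma}

\begin{lemma}[Heavy entries]\label{lem:heavy}\mbox{}
\begin{enumerate}
\item[(a)] The sum of $|x_{ij}^r|^p$ over heavy entries with $i\in M$ or $j\in M$ is at
most $32p\kappa E_M^2$.
\item[(b)] Let $G$ be any set of pairs $(i,j)\in N\times N'$, each having a heavy entry.
Then
\[
2\sum_{(i,j)\in G}\ip{D_i,D_j}\ge-\Bigl(1-\frac{\kappa^2}{12}\Bigr)E_N^2
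-4p\gamma^2L\sqrt\rho\,E_N^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
For each pair that is not flat, choose an entry $x$ of largest absolute value. Then
\[
|\ip{D_i,D_j}|\le\gamma^2(2\rho^p+2|x|^p)\le4\gamma^2|x|^p .
\]
The pairs whose chosen entry is light contribute at most $8\gamma^2\Lambda$ in absolute
value to~\eqref{eq:expand}. The pairs whose chosen entry is heavy and which meet $M$
contribute at most $256p\gamma^2\kappa E_M^2=E_M^2/2$, by Lemma~\ref{lem:heavy}(a). Pairs
inside $N$ or inside $N'$ are flat, so Lemma~\ref{lem:heavy}(b) covers all remaining pairs
that are not flat. Therefore
\[
\frac{\kappa^2}{12}E^2\le\|T-T'\|_F^2+F+8\gamma^2\Lambda+4p\gamma^2L\sqrt\rho\,E^2 .
\]
If $\rho\le c$ and $k\rho^{p-1}\le c$ with $c$ small, the first bounds of
Lemmata~\ref{lem:flat} and~\ref{lem:light} let us absorb the last three terms on the left.
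This proves (a).

For (b), we may now assume $k\rho^{p-1}>c$. Then
$k^2\rho^p=k\theta\sqrt\rho\le k\theta^2/c$. The second bounds of the two lemmata give
\[
E^2\lesssim\|T-T'\|_F^2+k\theta^2+\theta\sqrt k\,E ,
\]
and hence $E\lesssim\|T-T'\|_F+\theta\sqrt k$.
\end{proof}

\subsection*{Proofs of the auxiliary lemmata}

Let $y_j$ be vectors of norm at most $1$ with $|\ip{y_i,y_j}|\le\rho$ for $i\ne j$. By
Gershgorin's theorem, every vector $z$ and index set $J$ satisfy
\begin{equation}\label{eq:gersh}
\sum_{j\in J}\ip{z,y_j}^2\le(1+\rho|J|)\|z\|^2 .
\end{equation}
Suppose that $|\ip{z,y_j}|\ge\lambda\sqrt\rho\,\|z\|$ for all $j\in J$, where $\lambda>1$.
Then $\rho|J|\|z\|^2$ is at most $\lambda^{-2}$ times the left side, and so
\begin{equation}\label{eq:bessel}
\sum_{j\in J}\ip{z,y_j}^2\le\frac{\|z\|^2}{1-\lambda^{-2}} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
For a flat pair, every factor with index $i$ has inner product at most $2\rho$ in absolute
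value with every factor with index $j$ in the same mode. This gives the second bound.

For the first bound, write
\[
D_i=(w_i-w_i')X_i+w_i'\sum_{r=1}^p
v_i^1\otimes\dots\otimes v_i^{r-1}\otimes\delta_i^r\otimes u_i^{r+1}\otimes\dots\otimes u_i^p ,
\]
and expand $\ip{D_i,D_j}$ into $(p+1)^2$ products. A product in which the vectors $\delta$
occupy at most one mode is $\lesssim\rho^{p-1}\varepsilon_i\varepsilon_j$ in absolute value.
These products sum to $\lesssim k\rho^{p-1}E^2$.

A product with $\delta_i^r$ and $\delta_j^{r'}$, where $r\ne r'$, has absolute value
\[
\lesssim\rho^{p-2}\,|\ip{\delta_i^r,y_j^r}|\,|\ip{y_i^{r'},\delta_j^{r'}}| .
\]
Here each $y$ stands for $u$ or $v$, the choice depending only on $r$ and $r'$. By
Cauchy--Schwarz and~\eqref{eq:gersh}, the sum over $i,j$ is
$\lesssim\rho^{p-2}(1+2k\rho)E^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
Fix a mode and omit its superscript. Let $\ell\ge2$ be even and let $f_i\ge0$. Expand the
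inequality $\|\sum_if_i(u_i^{\otimes\ell}-v_i^{\otimes\ell})\|_F^2\ge0$, and use
$\|u_i^{\otimes\ell}-v_i^{\otimes\ell}\|_F\le\ell e_i$ for the diagonal terms. This gives
\begin{equation}\label{eq:psd}
\sum_{i\ne j}f_if_j\,x_{ij}^\ell\le\ell^2\sum_if_i^2e_i^2+\rho^\ell\Bigl(\sum_if_i\Bigr)^2
\le\ell^2\sum_if_i^2e_i^2+2k\rho^\ell\sum_if_i^2 ,
\end{equation}
where $x_{ij}^\ell$ now denotes a power. Every summand on the left is nonnegative.

If $p$ is even, a light entry satisfies $|x_{ij}|^p\le L^2\rho\,e_ie_j\,x_{ij}^{p-2}$.
Apply~\eqref{eq:psd} with $\ell=p-2$ and $f_i=e_i\le1$. We obtain
$\Lambda\lesssim\rho(1+k\rho^{p-2})E^2$.

If $p$ is odd, let $f_i=\sqrt{e_i}$ when $e_i>2\sqrt\rho/L$, and let $f_i=0$ otherwise.
Both indices of a light entry satisfy this inequality, so
$|x_{ij}|^p\le L\sqrt\rho\,f_if_j\,x_{ij}^{p-1}$. Apply~\eqref{eq:psd} with $\ell=p-1$ to
obtain
\[
\Lambda\lesssim\sqrt\rho\,E^2+\theta\sum_if_i^2 .
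\]
Finally, $\sum_if_i^2\le LE^2/(2\sqrt\rho)$ by the definition of $f_i$, and
$\sum_if_i^2\le\sum_ie_i\le\sqrt{2k}\,E$. These give the two claimed bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
(a) Charge each entry to an index at which $\min(e_i,e_j)$ is attained. This index lies in
$M$. Suppose that $(r,i,j)$ is charged to $i$. Since
$\ip{\delta_i^r,v_j^r}=x_{ij}^r-\ip{v_i^r,v_j^r}$ and $|x_{ij}^r|>2\rho$, we have
\[
|\ip{\delta_i^r,v_j^r}|\ge\tfrac12|x_{ij}^r|\ge\tfrac L2\sqrt\rho\,\|\delta_i^r\| .
\]
Thus $|x_{ij}^r|\le2\kappa$. By~\eqref{eq:bessel}, the squares of these entries sum to at
most $8e_i^2$ for fixed $r$ and $i$. The entries $(r,j,i)$ charged to $i$ are treated in
the same way, using $\ip{u_j^r,\delta_i^r}$. Since $|x|^p\le2\kappa x^2$ for all of these
entries, the total is at most $32p\kappa E_M^2$.

(b) For $(i,j)\in N\times N'$ we have $\ip{D_i,D_j}=-w_iw_j'\prod_rx_{ij}^r$. The entry
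$(r,i,j)$ is heavy exactly when $|x_{ij}^r|>L\sqrt\rho$, and the entries $(r,j,i)$ vanish.
By~\eqref{eq:bessel}, in each mode the squares of the heavy entries in any row or column of
$N\times N'$ sum to at most $(1-L^{-2})^{-1}\le2$.

First consider the pairs of $G$ for which some entry $(r,i,j)$ is not heavy. The largest
entry $x$ is heavy, and $|\prod_rx_{ij}^r|\le L\sqrt\rho\,x^2$ because $p\ge3$. These pairs
contribute at most $4p\gamma^2L\sqrt\rho\,|N|$ in absolute value, and $|N|\le E_N^2$.

For the other pairs of $G$, let $\pi_{ij}=\max\{0,\prod_rx_{ij}^r\}$. The terms $X_i$ and
$Y_j$ are not close, so $\pi_{ij}\le1-\kappa^2/2$. Since $1-2/p\ge1/3$, the
arithmetic--geometric mean inequality gives
\[
\pi_{ij}=\pi_{ij}^{1-2/p}\,\pi_{ij}^{2/p}
\le\Bigl(1-\frac{\kappa^2}6\Bigr)\frac1p\sum_r(x_{ij}^r)^2 .
\]
Every row sum and column sum of $\pi$ over these pairs is therefore at most
$(1-\kappa^2/6)/(1-\kappa^2/12)\le1-\kappa^2/12$. Using
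$2w_iw_j'\le w_i^2+w_j'^2$, we see that these pairs contribute at least
$-(1-\kappa^2/12)E_N^2$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:examples} and~\ref{thm:three-lower}}\label{app:examples}

We use two cases of Weil's bounds \citep[Theorems 5.41 and 5.38]{LN}. If $g\in K[t]$ has
odd degree, then $|\sum_t\chi(g(t))|\le(\deg g-1)q$. If $N$ is a power of two and
$g\in\F_N[x]$ has degree three, then $|\sum_x(-1)^{\Tr g(x)}|\le2\sqrt N$.

\subsection{Polynomial frames}

Fix a nontrivial additive character $\psi$ of $K$ that is trivial on $\F_q$, and let
$\psi_\lambda(x)=\psi(\lambda x)$. The functions $\psi_\lambda$ with $\lambda\ne0$ form an
orthogonal basis of the complexification of $V$. The set of $\mu$ for which $\psi_\mu$ is
trivial on $\F_q$ is a proper $\F_q$-subspace of $K$ containing $\F_q$. Hence
\begin{equation}\label{eq:annihilator}
\psi_\mu\text{ is trivial on }\F_q\iff\mu\in\F_q .
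\end{equation}

\begin{lemma}[Paley reflection]\label{lem:paley}
For $\lambda\ne0$ we have $H\psi_\lambda=\chi(\lambda)\psi_\lambda$. In particular, $H$ is
a symmetric orthogonal involution. If $g,h:K\to K$ agree at exactly $\nu$ points, then
\begin{equation}\label{eq:inner}
\ip{a_g,a_h}=\frac{\nu-1}{Q-1},\qquad
\ip{a_g,Ha_h}=\frac1{q(Q-1)}\sum_{t\in K}\chi\bigl(g(t)-h(t)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The character $\chi$ is constant on each coset $\mu\F_q^*$, and these constants sum to
zero. By~\eqref{eq:annihilator}, the sum of $\psi$ is $q-1$ on $\F_q^*$ and $-1$ on every
other coset. Hence $\sum_y\chi(y)\psi(y)=q$, and
\[
(H\psi_\lambda)(x)=\frac{\psi_\lambda(x)}q\sum_y\chi(y)\psi(-\lambda y)
=\chi(\lambda)\psi_\lambda(x).
\]
The definitions give
\begin{equation}\label{eq:simplex}
\ip{\sigma_y,\sigma_{y'}}=\frac{Q\,\mathbf 1[y=y']-1}{Q-1},\qquad
\ip{\sigma_y,H\sigma_{y'}}=\frac{q\,\chi(y-y')}{Q-1}.
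\end{equation}
Averaging over the $Q$ blocks proves~\eqref{eq:inner}.
\end{proof}

Write $S_g^{(\ell)}=\sum_{P\in\Pc}a_{P+g}^{\otimes\ell}$. Its block at
$(t_1,\dots,t_\ell)\in K^\ell$ is
$q^{-\ell}\sum_P\bigotimes_r\sigma_{P(t_r)+g(t_r)}$.

\begin{lemma}[Moments of a translate]\label{lem:moments}
Let $g:K\to K$ be any function.
\begin{enumerate}
\item[(a)] A block of $S_g^{(\ell)}$ involving at most $p-1$ distinct points does not
depend on $g$. It vanishes if one of these points occurs only once. Moreover,
$S_g^{(1)}=0$ and $S_g^{(2)}=(|\Pc|/d)I$. The same holds with $\Pc_0$ in place of $\Pc$.
\item[(b)] A block of $S_g^{(p)}$ involving $p$ distinct points is fixed by
$H^{\otimes p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both $\Pc$ and $\Pc_0$ are additive groups containing $\Pc_0$. By interpolation, the
values of a uniformly random $P+g$ at any $p-1$ distinct points are independent and
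uniform. The claims follow from $\sum_y\sigma_y=0$ and
$\sum_y\sigma_y\sigma_y^\top=\frac Q{Q-1}I_V$.

(b) Up to a constant factor, $\sigma_y$ equals
$\sum_{\lambda\ne0}\psi(-\lambda y)\psi_\lambda$. The block is therefore a combination of
the tensors $\psi_{\lambda_1}\otimes\dots\otimes\psi_{\lambda_p}$ with all $\lambda_r\ne0$.
The coefficient of such a tensor is a multiple of
$\sum_{P\in\Pc}\psi\bigl(-\sum_r\lambda_rP(t_r)\bigr)$.

Put $\mu=\sum_r\lambda_rt_r^{p-1}$. Summing over the coefficients of $P$ and
using~\eqref{eq:annihilator}, we see that this sum vanishes unless
\[
\sum_r\lambda_rt_r^j=0\quad(0\le j\le p-2),\qquad\text{and }\mu\in\F_q\text{ if $p$ is odd}.
\]
Solving the Vandermonde system gives $\lambda_r=\mu/\prod_{r'\ne r}(t_r-t_{r'})$. Thus
$\mu\ne0$ and
\[
\lambda_1\cdots\lambda_p=\frac{\pm\mu^p}{\prod_{r<r'}(t_r-t_{r'})^2}.
\]
This is a square in $K$: the sign is a square, and either $p$ is even or $\mu\in\F_q$. By
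Lemma~\ref{lem:paley}, $H^{\otimes p}$ multiplies every tensor that occurs by
$\chi(\lambda_1\cdots\lambda_p)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
(a) The difference between the $\ell$-th moments of $\Fc$ and $\Fc'$ is
\[
(I-H^{\otimes\ell})\bigl(S_0^{(\ell)}-S_f^{(\ell)}\bigr).
\]
For $\ell<p$, it vanishes by Lemma~\ref{lem:moments}(a). For $\ell=p$, the blocks with a
repeated point vanish by the same statement, and the others vanish by
Lemma~\ref{lem:moments}(b). Tightness follows from Lemma~\ref{lem:moments}(a) and the
orthogonality of $H$.

Distinct members of $\Pc$ agree at no more than $p-1$ points. By~\eqref{eq:inner}, each
half of $\Fc$ has coherence at most $(p-2)/(Q-1)$. For $P,P'\in\Pc$, the polynomial
$P-P'-f$ has odd degree at most $p$. Weil's bound gives $|\ip{a_P,Ha_{P'+f}}|\le\rho$, so
$\Fc$ and $\Fc'$ are $\rho$-incoherent.

An inner product between $\Fc$ and $\Fc'$ has the form $\ip{a_P,a_{P'+f}}$ or
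$\ip{a_g,Ha_h}$. By~\eqref{eq:inner}, its absolute value is at most $(p-1)/(Q-1)$ in the
first case and at most $q/(Q-1)$ in the second.

(b) Expand the $\ell$-th moment, $\ell\le p$, by the number $j$ of modes that use the last
coordinate. The parts with even $j$ are the same for $\Fc^+$ and $\Fc^-$. The parts with
odd $j$ are multiples of the difference between the $(\ell-j)$-th moments of
$\{a_P\}_{P\in\Pc_0}$ and $\{a_{P+g}\}_{P\in\Pc_0}$. They vanish by
Lemma~\ref{lem:moments}(a).

The frames are tight because $(1-\tau^2)/d=\tau^2$. Their coherence is at most
$(p-2)/(Q-1)+\tau^2\le\rho$. The same bound holds between $\Fc^+$ and $\Fc^-$, except that
corresponding vectors have inner product $1-2\tau^2$. So no line is shared.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three-lower}(b)]
Let $R=\sum_{t,y}e_{t,y}^{\otimes3}$. Since $|\Pc|=q^5$, the block of $S_0^{(3)}$ at
$(t,t,t)$ is $q^{-3}(q^5/Q)\sum_y\sigma_y^{\otimes3}$, which is the corresponding block of
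$R$. The blocks with exactly two distinct points vanish by Lemma~\ref{lem:moments}(a).
Hence $S_0^{(3)}-R$ is fixed by $H^{\otimes3}$, that is,
\[
S_0^{(3)}+H^{\otimes3}R=H^{\otimes3}S_0^{(3)}+R .
\]
These are the third moments of $\Fc$ and $\Fc'$. Each of the two parts of $\Fc$ is a tight
frame.

By~\eqref{eq:inner} and~\eqref{eq:simplex}, distinct members of $\Fc$ have inner product
$0$ or $\pm1/(Q-1)$. The inner products between the two frames have the forms
$\ip{a_P,Ha_{P'}}$, $\ip{a_P,e_{t,y}}$ and $\ip{He_{t,y},e_{t',y'}}$. The same formulas
bound each of them by $q/(Q-1)$ in absolute value.
\end{proof}

\subsection{Frames with the largest residual error}

\begin{proof}[Proof of Theorem~\ref{thm:three-lower}(a)]
For fixed $g_1$, the vectors $\phi^N_{(g_1,g_2)}$ form an orthonormal basis whose sum is
$\sqrt N\,\mathbf 1_0$. By Weil's bound, vectors from different bases have inner product at
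most $2/\sqrt N$ in absolute value. Orthogonality of characters and the choice of $Z$ give,
for sums over $g\in\F_m^2$,
\[
\sum_g\phi_g^m\otimes z_g=0,\qquad
\sum_g\phi_g^m\otimes\phi_g^m\otimes z_g=0,\qquad
\sum_gz_g^{\otimes3}=0,\qquad
\sum_gz_gz_g^\top=4I .
\]
The first identity uses $(x^3,x)\in\Sigma$.

The third moments of $\Fc^+$ and $\Fc^-$ can differ only in the parts with one or three
factors $z_g$. Summing first over $j$ shows that these parts vanish, by the second and
third identities. In the same way, the first and last identities show that the second
moment is $(1-\tau^2)mI\oplus4n\tau^2I$. Its norm is $m\le s$, since $4n\tau^2=m$.

From $m^4\le D$ we get $\tau^2\le1/(4\sqrt D)$. Hence, for $(g,j)\ne(g',j')$ and any choice
of the two signs,
\[
|\ip{c^\pm_{g,j},c^\pm_{g',j'}}|\le\frac2{\sqrt m}\cdot\frac2{\sqrt n}+\tau^2
\le\frac5{\sqrt D}\le\rho .
\]
So both decompositions are admissible. Since $\rho\le1/4$ and $s\rho\le1/2$, vectors with
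different indices are at distance more than $s\rho/15$. For equal indices, we use $m>s/2$,
$D<50\rho^{-2}$ and $\tau^2\le1/80$ to obtain
\[
\dist(c^+_{g,j},c^-_{g,j})=2\tau\sqrt{1-\tau^2}
\ge\frac{s\rho}{2\sqrt{50}}\sqrt{\frac{79}{80}}\ge\frac{s\rho}{15}.
\]
The dimension is $D+m^2/4\le51\rho^{-2}$, and the number of terms is $mD$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:three} and Lemma~\ref{lem:power}}\label{app:three}

\begin{lemma}[Slices and large values]\label{lem:slice}
An admissible decomposition satisfies $\|T(a_i,I,I)-w_ib_ic_i^\top\|\le\epsilon$, and
likewise in the other modes. For unit vectors $u,v,z$,
\begin{equation}\label{eq:value}
|T(u,v,z)|\le\gamma\max_i\max\{|\ip{a_i,u}|,|\ip{b_i,v}|,|\ip{c_i,z}|\}+\gamma s\sqrt\rho .
\end{equation}
\end{lemma}

\begin{proof}
The matrix in the first claim is $B\Delta C^\top$, where $\Delta$ is diagonal with entries
at most $\gamma\rho$ in absolute value.

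For the second claim, let $x=A^\top u$ and $S=\|x\|_3^3$. Then
\[
S^2=\Bigl\langle u,\sum_ix_i|x_i|a_i\Bigr\rangle^2
\le\sum_ix_i^4+\rho\Bigl(\sum_ix_i^2\Bigr)^2\le\|x\|_\infty S+\rho s^2 .
\]
Hence $S\le\|x\|_\infty+s\sqrt\rho$. The same holds in the other modes, and H\"older's
inequality gives~\eqref{eq:value}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The hypotheses imply $\epsilon\le\sqrt\rho\le\eta/(8\gamma)$. Fix a term $j$ of the second
decomposition. Lemma~\ref{lem:slice} gives $T(a_j',b_j',c_j')\ge1-\epsilon$.
By~\eqref{eq:value}, there is an $i$ for which one of
\[
x=\ip{a_i,a_j'},\qquad y=\ip{b_i,b_j'},\qquad z=\ip{c_i,c_j'}
\]
has absolute value at least $(\eta-\epsilon)/\gamma\ge\eta/(2\gamma)$.

Evaluate $T(a_i,b_j',I)$ once through the slice along $a_i$ and once through the slice
along $b_j'$. This gives
\begin{equation}\label{eq:twoslices}
\|w_iy\,c_i-w_j'x\,c_j'\|\le2\epsilon,
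\qquad\text{and hence}\qquad|x|\dist(c_i,c_j')\le2\epsilon .
\end{equation}
The last inequality holds for any two distinct modes in place of the first and third. One
correlation is at least $\eta/(2\gamma)$, so the distances in the other two modes are at
most $4\gamma\epsilon/\eta\le1/2$. Their correlations are then at least $\sqrt3/2$, and a
second application bounds all three distances by $3\epsilon$.

Now $|x|,|y|\ge1-9\epsilon^2$, so~\eqref{eq:twoslices} gives
$|w_i-w_j'|\le2\epsilon+9\gamma\epsilon^2\le4\epsilon$. It also gives
$|w_iyz-w_j'x|\le2\epsilon<|x|$, whence $xyz>0$.

Two unit vectors within distance $3\epsilon\le3/8$ of $a_i$ have correlation at least
$1-2(3/8)^2>\rho$. So the map $j\mapsto i$ is injective. Exchanging the decompositions
shows that they have the same number of terms, and the map is a bijection. This proves the
first assertion.

Now let $s<2-60\gamma\rho$. Since $xyz>0$, we may reorder the terms and change signs in
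pairs so that corresponding factors differ by at most $5\epsilon$ in norm. Put
$\alpha_i=w_i(a_i-a_i')$, $\beta_i=w_i(b_i-b_i')$ and $\xi_i=w_ic_i-w_i'c_i'$. Then
$T_1+T_2+T_3=0$, where
\[
T_1=\sum_i\alpha_i\otimes b_i\otimes c_i,\qquad
T_2=\sum_ia_i'\otimes\beta_i\otimes c_i,\qquad
T_3=\sum_ia_i'\otimes b_i'\otimes\xi_i .
\]
Let $E_1^2,E_2^2,E_3^2$ be the sums of $\|\alpha_i\|^2,\|\beta_i\|^2,\|\xi_i\|^2$,
respectively. By Cauchy--Schwarz, $\sum_{j\ne i}|\ip{b_i,b_j}\ip{c_i,c_j}|\le s-1$, and the
same holds for any two of the six factor matrices. Gershgorin's theorem gives
$\|T_r\|_F^2\ge(2-s)E_r^2$ for $r=1,2,3$.

Next consider
\[
\ip{T_1,T_3}=\sum_{i,j}\ip{\alpha_i,a_j'}\ip{b_i,b_j'}\ip{c_i,\xi_j}.
\]
For $i\ne j$, the middle factor is at most $\rho+5\epsilon\le6\epsilon$ in absolute value.
By Cauchy--Schwarz, these terms contribute at most $6\epsilon sE_1E_3$. For $i=j$, we have
$|\ip{\alpha_i,a_i'}|=\frac12\|a_i-a_i'\|\|\alpha_i\|\le3\epsilon\|\alpha_i\|$. Hence
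$|\ip{T_1,T_3}|\le15\epsilon E_1E_3$.

The other two inner products obey the corresponding bounds. For $\ip{T_1,T_2}$, the small
factor is $\ip{c_i,c_j}$ off the diagonal and $\ip{\alpha_i,a_i'}$ on it. For
$\ip{T_2,T_3}$, these factors are $\ip{a_i',a_j'}$ and $\ip{\beta_i,b_i'}$. Therefore
\[
0=\|T_1+T_2+T_3\|_F^2\ge(2-s-30\epsilon)(E_1^2+E_2^2+E_3^2).
\]
Since $30\epsilon\le60\gamma\rho<2-s$, all the differences vanish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
By~\eqref{eq:value}, $\|T\|\le3\gamma$. Suppose that the current distances are at most
$r\le r_0$. Write $\hat a=xa_i+u$ and $\hat b=yb_i+v$, with $u\perp a_i$, $v\perp b_i$ and
$\|u\|,\|v\|\le r$. Then
\[
T(\hat a,\hat b,I)=x\,T(a_i,\hat b,I)+y\,T(u,b_i,I)+T(u,v,I).
\]
By Lemma~\ref{lem:slice}, this vector differs from $w_ixy\,c_i$ by at most
$2\epsilon+3\gamma r^2\le2\epsilon+r/4$ in norm. Since $w_i|xy|\ge1-r^2$, its distance from
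$c_i$ is at most $3\epsilon+r/2\le r_0$. The other modes are the same, and induction on $t$
completes the proof.
\end{proof}

\end{document}
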